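# Working is worth more than waiting: a few predicted bits beat 5/2 for the online TSP in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the online traveling salesman problem (OLTSP), a server must visit requests that arrive over time and return to the origin as early as possible. The best published competitive ratio in polynomial time is $\frac{7+\sqrt{13}}4\approx2.6514$, attained by SmartStart. Liang, Li, Liao and Stein recently added binary predictions that tell this algorithm when to leave. However, if schedules are only $3/2$-approximate, no choice of departure times guarantees a ratio below $5/2$.

We ask whether a few bits can do better by telling the server what to do while it would otherwise wait. They can. For every $\varepsilon>0$ and $\theta\in[2.292,2.5]$, we give a polynomial-time algorithm for general metric spaces that is $(\theta+\varepsilon)$-consistent and $(1.5+\frac{1.5}{\theta-1}+\varepsilon)$-robust. It reads a constant number of bits each time the clock doubles, regardless of the number of requests. The same analysis gives a $2.266$-approximation for the offline problem. Conversely, consistency $\beta$ in this model yields a $(\beta-\frac12+\varepsilon)$-approximation for the metric TSP, so any consistency below $2$ would improve on Christofides' algorithm by essentially the same margin.

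## 1 Introduction

A dispatcher faces two difficulties: future orders are unknown, and even the known orders are hard to route well. A *learning-augmented algorithm* addresses the first difficulty by consulting a predictor. Its *consistency* measures its performance under good predictions, and its *robustness* measures its performance under arbitrary ones. Short predictions are attractive, since a few decisions may be easier to learn than an entire input.

We study the closed OLTSP. Ausiello et al. [4] showed that the optimal deterministic competitive ratio is $2$ and obtained $3$ in polynomial time. The SmartStart algorithm of Ascheuer, Krumke and Rambau [3] lowers the latter bound to $2.6514$. Several learning-augmented algorithms forecast the requests or their locations [5, 6, 10], so their predictions grow with the input.

With less information, the natural barrier is $5/2$. This ratio is obtained by waiting for the last arrival and then following Christofides' tour [10, 13]. Yu, Golin and Zhang [15] improved it offline when the number of distinct arrival times is fixed. They also showed that a natural class of algorithms cannot beat $5/2$ without beating $3/2$ for the TSP. Apart from the tiny gain inherited from [11], we know of no better published bound for arbitrary arrival times, even offline.

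Our starting point is the SSOP algorithm of Liang, Li, Liao and Stein [12]. For each schedule, it predicts whether to leave earlier or later than SmartStart. Their Corollary 5 states a consistency that approaches $2$. That figure omits the terms of their Theorem 4 that involve $\varepsilon_f$, the gap between the planned departure and the last arrival. The bits cannot always make this gap vanish. We measure the actual cost under the best bits, and in this sense SSOP is subject to the $5/2$ barrier (Proposition 2). This raises our question:

> Can a few binary predictions beat $5/2$ in polynomial time if they decide something other than the departure time?

**Our contribution.** First, we prove a lower bound for every polynomial-time algorithm that reads few bits. Its consistency is at least $\rho^*+\frac12$, where $\rho^*$ is the infimum of the polynomial-time approximation ratios for the metric TSP (Theorem 3).

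Second, we answer the question with an algorithm called Trim (Theorem 4). It keeps the departure test of SmartStart. While that test fails, it serves predicted pieces of a minimum spanning tree of the pending requests. Up to $\varepsilon$, Trim can have consistency $2.3028$ and still retain the ratio $2.6514$ under arbitrary predictions. Trying all predictions gives an offline approximation ratio of $145/64+\varepsilon$ (Corollary 6).

| Algorithm | Best predictions | Arbitrary predictions |
|---|---|---|
| SmartStart [3] | $2.6514$ | $2.6514$ |
| Any timing of $3/2$-approximate schedules | $\ge2.5$ | $\ge2.5$ |
| Trim, $\theta=2.292$ | $2.292+\varepsilon$ | $2.661+\varepsilon$ |
| Trim, $\theta\approx2.3028$ | $2.3028+\varepsilon$ | $2.6514+\varepsilon$ |
| Trim, $\theta=2.5$ | $2.5+\varepsilon$ | $2.5+\varepsilon$ |
| Any few-bit algorithm | $\ge\rho^*+0.5$ | $\ge\rho^*+0.5$ |

*Table 1. Upper and lower bounds in polynomial time.*

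**Technical Overview.** Christofides' tour costs at most a spanning tree plus half an optimal tour. Serving some requests early need not shorten the optimal tour on the rest, but it can shorten the tree. New arrivals may rebuild the tree. However, requests that arrive after time $t$ lie on the part of the optimal route after $t$. We show that some pieces of the current tree are therefore only partly replaceable, and the predictor points to them. When travel between pieces is negligible, this saves $15/64$ of the optimum.

To handle travel, we partition the requests into clusters of negligible total diameter. A dynamic program pays for the optimal route's edges between clusters at rate $1$ instead of $3/2$. The server can afford to follow these edges while the optimal server follows them. It trims the tree during the time that the optimal server spends inside clusters.

The dynamic program builds on the idea of guessing the optimal edges in sparsely crossed cuts, developed by Blum et al. [7] and Traub, Vygen and Zenklusen [14]. Its table follows Arora [2]. We need a guarantee in terms of the remaining tree, which we prove directly.

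## 2 Preliminary

The server starts at the origin $o$ of a metric space with distance $d$ and moves at unit speed. Any two points are joined by a shortest path, called a *segment*. A request must be visited at or after its arrival time. The cost is the first time at which all requests have been served and the server is at $o$. The offline optimum is $|\mathrm{OPT}|$.

We treat requests as points, possibly at distance zero, and discard requests at $o$ that arrive at time $0$. We write $c(\cdot)$ for the length of a graph and $\operatorname{mst}(P)$ for the length of a minimum spanning tree of $P$. Ties between edges are broken by a fixed order. Christofides' algorithm [8] finds a tour of $P$ whose length is at most $\operatorname{mst}(P)$ plus half the length of any tour through $P$.

**Schedule-based algorithms.** Such an algorithm alternates between waiting at $o$ and performing a *schedule*. This is a closed walk that serves exactly the requests pending at its start.

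**Consistency and robustness.** We use these notions as in the untrusted advice model [1]. Let $L_0>0$ be the optimal cost of the requests with the earliest arrival time.

**Definition 1.** A *few-bit algorithm* is a deterministic online algorithm that reads $O(1+\log\max\{1,t/L_0\})$ predicted bits by time $t$. It is *$\beta$-consistent* if, on every instance, some bit sequence gives cost at most $\beta|\mathrm{OPT}|$. It is *$\gamma$-robust* if, on every instance, every bit sequence gives cost at most $\gamma|\mathrm{OPT}|$.

## 3 Lower Bounds for Algorithms with Binary Predictions

Both bounds use the same space. Take a metric TSP instance with optimum $L^*>0$, viewed as a complete graph whose edges are segments. Glue $N$ copies at one vertex, which is the origin. To *request a copy* is to request all its other vertices.

The first bound is essentially the barrier of Yu et al. [15]. We include it for comparison.

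**Proposition 2.** *Suppose that every schedule spends time at least $\rho L^*$ in each copy it serves, where $\rho\ge1$. On some instance, every choice of departure times then costs at least $(1+\rho-1/N)|\mathrm{OPT}|$.*

*Proof.* Request copy $j$ at times $0,L^*,\dots,(j-1)L^*$. Serving the copies in order gives $|\mathrm{OPT}|=NL^*$. If the first schedule starts in $[iL^*,(i+1)L^*)$, it serves all $N$ copies, and at least $N-i-1$ copies must be served again. The cost is at least $iL^*+\rho NL^*+(N-i-1)L^*$. ∎

The next bound places no restriction on how the server moves.

**Theorem 3.** *If a polynomial-time few-bit algorithm is $\beta$-consistent, then the metric TSP has a polynomial-time $(\beta-\frac12+\varepsilon)$-approximation for every $\varepsilon>0$.*

*Proof.* Choose a large constant $s$ and a much larger constant $N$. Using a minimum spanning tree, guess $L\in[L^*,(1+1/s)L^*]$ among constantly many values.

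Divide $[0,NL)$ into $s$ steps of length $\ell=NL/s$. At the start of step $i$, request each copy independently with probability $1/i$. A copy receives no request after step $i$ with probability $\prod_{j=i+1}^s(1-1/j)=i/s$. Its last request therefore falls in a uniformly random step.

With probability tending to $1$ as $N$ grows, each step is last for at most $(1+1/s)N/s$ copies. Serving the copies in order of their last requests then gives $|\mathrm{OPT}|\le(1+1/s)NL$. Since $L_0=NL^*$, the number of bits read by time $2\beta NL$ is bounded independently of $N$.

Fix these bits. Let $y_{ij}$ be the time spent inside copy $j$ during step $i$, capped at $2L$. Sum $y_{ij}$ over the copies $j$ that are not requested after step $i$. Conditioned on the first $i$ steps, this sum has mean at most $i\ell/s$ and variance at most $2L\ell$. By Chebyshev's inequality, it exceeds $(i+1)\ell/s$ with probability at most $2s^3/N$.

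For large $N$, some request pattern thus satisfies the bound on $|\mathrm{OPT}|$ and these bounds for all steps and all bit strings. For this pattern the $s$ sums total at most $(\frac12+\frac3{2s})NL$.

The approximation algorithm simulates every guess, pattern and bit string until time $2\beta NL$. From each run and each completed copy, it extracts a tour by listing the vertices in order of first visit after the copy's last request. It returns the best of these tours and the double-tree tour. Let the length of the output be $\alpha L^*$, so that $1\le\alpha\le2$.

Consider the pattern above with its best bits. For all but at most $s$ copies, the server is not inside the copy when it is last requested. It must then spend time at least $\alpha L^*\le2L$ there. Subtracting the work done before time $NL$ gives
$$\beta(1+1/s)NL\ \ge\ NL+(N-s)\alpha L^*-\left(\tfrac12+\tfrac3{2s}\right)NL .$$
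Hence $\alpha\le\beta-\frac12+O(1/s)$. ∎

## 4 Algorithm

SmartStart computes a schedule $R_{U_t}$ for the pending set $U_t$ and leaves as soon as $t+|R_{U_t}|\le\theta t$. Trim changes how this schedule is computed and what the server does before leaving.

Fix a large integer $k$ depending on $\varepsilon$, and put
$$\delta=1/k^2,\qquad \zeta=4^{-k},\qquad M=(22/\zeta)^{2k/\zeta^2},\qquad \eta=\zeta/M .$$
One more constant, $q=q(k)$, is fixed after Lemma 7.

**Full schedules.** Let $V$ consist of two copies $o,o'$ of the origin and the requests that have arrived since the previous full schedule started (initially, all arrived requests). Let $U\subseteq V$ be the pending set. A *ball* is a set $\{v\in V:d(u,v)\le r\}$ with $u\in V$. Let $\mathcal A$ be the family of intersections of at most $q$ balls and complements of balls.

We fill a table indexed by a set $A\in\mathcal A$ and a nonempty list $\pi$ of at most $q$ pairs of points of $V$. An entry consists of one walk between each pair, and these walks together visit $U\cap A$. In order of increasing $|A|$, we store the shortest of the following candidates.

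- Join each pair by a segment. At the first point $a$ of the first pair, insert Christofides' tour of $(U\cap A)\cup\{a\}$.
- Partition $A$ into nonempty sets $A_1,A_2\in\mathcal A$ and take one entry for each. Distribute their walks among the pairs of $\pi$, in any order, and join consecutive ends by segments.

This takes time $|V|^{O(q)}$. The schedule $R_U$ is the shorter of the entry $(V,(o,o'))$ and the doubled minimum spanning tree of $U\cup\{o\}$.

**Pieces.** Given an integer $m\le M$, we cut the minimum spanning tree $B$ of the pending requests by a standard procedure (cf. [9]). Put $w=c(B)/m$ and delete the edges longer than $w$. While some component has length greater than $w$, root it and take a lowest vertex $u$ whose subtree has length greater than $w$. Every branch at $u$ has length at most $2w$. We can therefore detach branches of total length in $(w,3w]$, keeping $u$ on both sides.

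The detached trees and the final components are the *pieces*. The vertices $u$ and the ends of deleted edges are *portals*. All other vertices are *inner*, and all edges of $B$ at an inner vertex lie in its piece. Each deletion or detachment uses up length greater than $w$. Hence there are at most $m$ pieces and at most $2m$ portals.

**Rounds.** A prediction consists of an integer $m\le M$, an ordered list of distinct piece numbers, and a return flag. Invalid numbers are skipped. In a *round*, the server visits the listed pieces in order, traverses each doubled piece from an entry vertex, and returns to $o$ if flagged. The entry vertices are chosen to minimize the connecting walk, which is a shortest path computation.

At the end of the round, the inner vertices of the listed pieces are *cleared*. An arrived request remains *pending* until it is cleared, even if the server has passed over it.

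> **Algorithm Trim.** Let $t_1$ be the first arrival time and $P$ the set of requests arriving then. The *checkpoints* are the integer powers of $1+\delta$ that are at least $\max\{t_1,\delta\operatorname{mst}(P\cup\{o\})\}$. At checkpoint $t$, use the first state that applies.
>
> 1. **Working.** A full schedule is in progress. Continue it.
> 2. **Idle.** The server is at $o$ and nothing is pending. Stay.
> 3. **Starting.** We have $t+\ell_t+|R_{U_t}|\le\theta t$, where $\ell_t$ is the length of the way to $o$ through the better end of the current segment. Start a full schedule: abandon any round, return to $o$, and follow $R_{U_t}$. This clears $U_t$.
> 4. **Trimming.** A round is in progress. Continue it.
> 5. **Predicting.** Read a prediction and start its round.

The first checkpoint is at least $\delta L_0/3$. There are $O(k^2)$ checkpoints per doubling of time, and a prediction has constant size. Thus Trim is a few-bit algorithm.

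**Theorem 4.** *Let $\varepsilon>0$ and $\theta\in[2.292,2.5]$. For sufficiently large constant $k$, Trim runs in polynomial time, is $(\theta+\varepsilon)$-consistent, and is $\left(1.5+\frac{1.5}{\theta-1}+\varepsilon\right)$-robust.*

**Corollary 5.** *For $\theta=\frac{1+\sqrt{13}}2$, Trim is $(2.3028+\varepsilon)$-consistent and $\left(\frac{7+\sqrt{13}}4+\varepsilon\right)$-robust.*

**Corollary 6.** *The offline problem has a deterministic polynomial-time $\left(\frac{145}{64}+\varepsilon\right)$-approximation for every $\varepsilon>0$.*

## 5 Analysis

We first bound the full schedules (Lemmas 7 and 8), then construct good predictions (Lemmas 9–11), and finally bound the completion time (Lemmas 12 and 13). All $O(\cdot)$ terms hide absolute constants. Put $\kappa=15/64$.

| Notation | Meaning |
|---|---|
| $H$ | The requests, in the order in which the optimum serves them |
| $C$ and $Z$ | A cluster, and a region (a union of clusters) |
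| $\sigma$ and $f$ | The length of $H$ between clusters and inside clusters |
| $S_i$ | The points that the optimum serves in time slot $i$ |
| $P_i$ | The pending set at the start of round $i$ |

*Table 2. Notation.*

For a multigraph $G$, let $\partial A$ be the set of edges with exactly one end in $A$.

**Lemma 7.** *For all $L\ge\eta>0$ there is an integer $q$ with the following property. Let $G$ be a connected multigraph on $V$ with $c(G)\le L$. Then $V$ can be split recursively into two parts so that every set $A$ that occurs belongs to $\mathcal A$ and has $|\partial A|+1\le q$, and the final sets $C$ satisfy*
$$\sum_C(|\partial C|+1)\operatorname{diam}(C)\le\eta. \tag{1}$$

*Proof.* We refine a partition in stages. We maintain a bound $b$ on $|\partial A|+1$, starting from $\{V\}$ and $b=1$.

A stage begins by splitting any part $A$ along any ball that separates it without cutting an edge of $G[A]$, for as long as this is possible. Boundaries do not grow. Since $G[A]$ has at most $b$ components, these splits have depth less than $b$. If now $b\sum_A\operatorname{diam}(A)\le\eta$, we stop.

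Otherwise, choose an end $u_A$ of a diameter of each part $A$. For $0\le r<\operatorname{diam}(A)$, let $n_A(r)\ge1$ count the edges of $G[A]$ cut by the ball of radius $r$ around $u_A$. An edge is cut for a set of radii whose measure is at most its length. Hence $\sum_A\int n_A(r)\,dr\le L$.

The pairs $(A,r)$ have total measure greater than $\eta/b$. By Markov's inequality, those with $n_A(r)\le2Lb/\eta$ have measure at least $\eta/(2b)$. Put $\lambda(b)=\log_2(8Lb/\eta)$. For some $p\in\{1,2,4,\dots\}$, the pairs with $p/2<n_A(r)\le p$ then have measure at least $\eta/(2b\lambda(b))$.

Split every $A$ at all radii with $n_A(r)\le p$, from the inside outwards. Each set that occurs is obtained from $A$ by at most two more ball constraints, so the bound $b'=b+2p$ is valid. The newly cut edges have total length at least
$$\frac p2\cdot\frac{\eta}{2b\lambda(b)}=\frac{\eta(b'-b)}{8b\lambda(b)}\ \ge\ \frac\eta8\int_b^{b'}\frac{dx}{x\lambda(x)} .$$
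No edge is newly cut twice, and $\int^\infty dx/(x\lambda(x))$ diverges. So $b$ never exceeds an integer $b^*$ that depends only on $L/\eta$. There are at most $b^*$ stages, each adding at most $b^*+2$ constraints. Take $q=b^*(b^*+2)$. ∎

**Phases and clusters.** Scale so that $|\mathrm{OPT}|=1$. The first *phase* begins at time $0$, and a new one begins whenever a full schedule starts. Fix a phase that begins at time $t_p$. From now on, $V$ consists of $o$, $o'$ and all requests that arrive after $t_p$ (all requests, for the first phase). At any checkpoint $t\ge1$ of the phase, this is the set that the algorithm uses.

Let $x:[0,1]\to$ (the metric space) be the optimal route, and let $\tau(v)$ be the time at which it serves $v$. Set $\tau(o)=0$ and $\tau(o')=1$. Let $H$ be the path from $o$ to $o'$ through $V$ in order of $\tau$. *Slot $i$* is the set
$$S_i=\{v\in V:(i-1)/k<\tau(v)\le i/k\}.$$

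Consider a *trial run* of the phase in which the Starting state is disabled and only $k$ designated rounds may move the server. Round $i$ starts at the first power $s_i$ of $1+\delta$ such that $s_i\ge i/k$, $s_i>s_{i-1}$, and the previous activity has ended. It is empty if nothing is pending.

Let $P_i$ be the pending set at time $s_i$. It depends only on the first $i-1$ predictions. If there are $D$ possible predictions, all trial runs together use at most $kD^k$ spanning trees, each of length at most $1$.

Let $G$ be the union of $H$ and all these trees. Apply Lemma 7 with $L=1+kD^k$. This fixes $q$ as a function of $k$ alone. The final sets are the *clusters*. They do not depend on the predictions, and the algorithm does not need to know them.

An edge of $H$ is *fine* if its ends lie in the same cluster, and *coarse* otherwise. Let $f$ and $\sigma$ be the total fine and coarse lengths, so that $f+\sigma\le1$. Write $f(A)$ for the fine length inside $A$.

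A *run* in $A$ is a maximal subpath of $H$ inside $A$. There are at most $|\partial A|+1$ of them. For points $u_1,\dots,u_s$ in the order of $H$,
$$\sum_{j:\ u_j,u_{j+1}\text{ in different clusters}}d(u_j,u_{j+1})\ \le\ (\text{coarse length between }u_1\text{ and }u_s)+2\eta. \tag{2}$$
To see this, follow $H$ and shortcut each passage through a cluster. Each run is used by at most two terms, so (1) applies. Since points in the same cluster are within distance $\eta$, it follows that for all $u,v\in V$,
$$2d(u,v)\le d(o,u)+d(u,v)+d(v,o)\le\sigma+5\eta. \tag{3}$$

**Lemma 8.** *At any checkpoint $t\ge1$ of the phase, a nonempty pending set $U$ satisfies $|R_U|\le2(1-t_p)$ and*
$$|R_U|\ \le\ \sigma+\frac f2+\sum_C\operatorname{mst}(U\cap C)+3\eta\ \le\ \sigma+\frac32f+4\eta .$$

*Proof.* The optimum visits $U$ and $o$ during $[t_p,1]$. The doubled tree therefore gives the first bound.

For each set $A$ from Lemma 7, consider the table entry whose pairs are the ends of the runs in $A$. A cluster $C$ with $r$ runs has a tour of length at most $f(C)+r\operatorname{diam}(C)$. So its first candidate costs at most
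$$\operatorname{mst}(U\cap C)+f(C)/2+3r\operatorname{diam}(C).$$
If $A$ is split into $A_1$ and $A_2$, its runs are concatenations of their runs, joined by coarse edges. This is a candidate of the second kind. Induction and (1) give the middle bound. The last bound follows from $\operatorname{mst}(U\cap C)\le f(C)+r\operatorname{diam}(C)$. ∎

There may be too many clusters for the predictor to address. We therefore group them according to the slots in which the optimum comes near them.

**Lemma 9.** *There are an integer $m\in[22/\zeta,M]$, a set of* regular *requests, and a partition of $V$ into at most $2^k$* regions, *each a union of clusters. Each region $Z$ has a positive number $h(Z)\ge f(Z)$, with $\sum_Zh(Z)\le1+O(1/k)$. They have the following properties. Cut the minimum spanning tree of any set $P\subseteq V$ of requests with parameter $m$, and call a piece regular if it contains a regular request.*

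- *(a) Every regular piece lies in one region.*
- *(b) If $Z$ meets $S_i$, then every regular request of $Z$ is within distance $\zeta/m$ of $S_i$.*
- *(c) The pieces that are not regular have total length $O(\zeta)$.*
- *(d) The regular pieces in $Z$ have total length at most $\sum_{C\subseteq Z}\operatorname{mst}(P\cap C)+h(Z)-f(Z)+O(\zeta)$.*

*Proof.* The functions $g_i(t)=d(x(t),S_i)$ are $1$-Lipschitz, or identically infinite if $S_i$ is empty. For a given $m$, divide $[0,1]$ into closed *ticks* of length $\zeta/(2m)$. A tick is *bad* if some $g_i$ takes a value in $(\zeta/m,10/m]$ on it. That function then stays in $(\zeta/(2m),11/m]$ throughout the tick.

These last ranges are disjoint for $m=(22/\zeta)^j$, $j=1,\dots,2k/\zeta^2$. Summed over these values of $m$, the bad ticks thus have length at most $k$. Choose $m$ for which they have length at most $\zeta^2/2$. There are then at most $\zeta m$ bad ticks.

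The other ticks form at most $\zeta m+1$ maximal intervals, called *stretches*. On a stretch, each $g_i$ is either always at most $\zeta/m$ or always greater than $10/m$. The *type* of the stretch is the set of indices of the first kind. A request is *regular* if it is served during a stretch.

The type of a cluster $C$ is $\{i:d(C,S_i)\le5/m\}$. A region is the union of all clusters of one type. Clusters have diameter at most $\eta\le1/m$. Hence, if $v$ is served during a stretch, every point within $3/m$ of $v$ lies in a cluster with the type of that stretch. Pieces have length at most $3/m$, so (a) and (b) follow.

The points of a region $Z$ are served during the stretches of its type and the bad ticks. Call these the *intervals of $Z$*. There are at most $3\zeta m$ of them. Let $h(Z)$ be their total length plus $\zeta$. Then $\sum_Zh(Z)\le1+2^{k+1}\zeta$.

An edge $uv$ of $H$ has length at most the duration of its time span $[\tau(u),\tau(v)]$. If the span of a fine edge of $Z$ lies in no single interval of $Z$, then $[\tau(u),\tau(v))$ contains the right end of one. Such edges have total length at most $3\zeta m\eta\le\zeta$. Therefore
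$$f(Z)+(\text{coarse length whose spans lie within intervals of }Z)\le h(Z). \tag{4}$$

For (c) and (d) we use the following fact. Let $Y\subseteq P$, and let $J$ be a graph on $Y$ with $j$ components. Then the edges of pieces with both ends in $Y$ have total length at most $c(J)+j/m$. Indeed, these edges have length at most $1/m$ and belong to the minimum spanning tree of $Y$. That tree is also minimum for the lengths $\min\{d,1/m\}$, under which $J$ can be made connected at extra cost at most $j/m$.

For (c), let $Y$ be the requests of $P$ that are not regular, and let $J$ join them in order within each bad tick. The bound is $\zeta^2/2+\zeta$.

For (d), let $Y=P\cap Z$. Let $J$ contain a minimum spanning tree of each $P\cap C$ with $C\subseteq Z$. Within each interval of $Z$, also join consecutive requests of $Y$ that lie in different clusters. By (2) and (4), these links cost at most $h(Z)-f(Z)+6\zeta m\eta$. The graph $J$ has at most $3\zeta m$ components, which gives (d). ∎

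All our predictions use this value of $m$. Assign each edge of $H$ to the slot of its later end. For a region $Z$, let $F_i$ be its fine length in slots $1,\dots,i$. Given $0\le a_Z\le b_Z\le f(Z)$, put
$$y_i=\min\{b_Z,\max\{a_Z,F_i\}\}.$$
We call $y_i-y_{i-1}$ the *budget* of $Z$ in round $i$. The next lemma shows how much of the work done with this budget survives later arrivals.

**Lemma 10.** *In each round one can select regular pieces in $Z$ whose doubled length is at most the budget, and none if the budget is zero, with the following guarantee. Whichever regular pieces are selected in other regions, the set $U$ pending after round $k$ satisfies*
$$\sum_{C\subseteq Z}\operatorname{mst}(U\cap C)\le f(Z)-\kappa\,\frac{b_Z^2-a_Z^2}{h(Z)}+O(k\zeta).$$

*Proof.* Write $h=h(Z)$. Call a request *$i$-late* if its slot is greater than $i$.

For a set $P$, consider graphs on $P\cap Z$ whose edges stay inside clusters. Charge such a graph its length, plus $\operatorname{diam}(C)$ for each component in $C$ that has no $i$-late request. Let $\varphi_i(P)$ be the minimum charge. Let $\psi_i=\varphi_i(P_i)$, and let $\psi_i'$ be the value after the requests cleared in round $i$ are removed from $P_i$. Set $\psi_0'=0$.

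No request is $k$-late, so $\psi_k'$ bounds the sum in the lemma. We bound it in four steps.

*Step 1: growth.* We claim that
$$\psi_i\le\psi'_{i-1}+F_i-F_{i-1}+\eta. \tag{5}$$
The requests that are new in $P_i$ are $(i-1)$-late: for $i>1$, they arrive after $s_{i-1}\ge(i-1)/k$. Add them as isolated vertices to the graph that defines $\psi'_{i-1}$. In each run of each cluster of $Z$, join the requests of $P_i\cap S_i$ by a path. This costs at most $F_i-F_{i-1}$.

A component without an $i$-late request now contains a previously charged component or one of the new paths. By (1), the new charges total at most $\eta$.

*Step 2: length of the pieces.* Take the graph that defines $\psi_i$. Join the $i$-late requests in each run by a path, and then join the components within each cluster. This gives
$$\sum_{C\subseteq Z}\operatorname{mst}(P_i\cap C)\le\psi_i+f(Z)-F_i+\eta .$$
By Lemma 9(d), the regular pieces in $Z$ have total length at most
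$$\psi_i+h-F_i+O(\zeta). \tag{6}$$

*Step 3: trimming.* Suppose that these pieces have total length at most $W$, and that the budget $s$ is at most $2W$. We show that pieces can be selected so that
$$\psi_i'\le\left(1-\frac s{2W}\right)\psi_i+O(\zeta). \tag{7}$$

Let $B$ be the minimum spanning tree of $P_i$. Let $X$ consist of its portals, the ends of its edges between clusters, and one arbitrary vertex. Then $X$ meets every cluster that meets $P_i$. Since $B\subseteq G$, inequality (1) gives
$$\sum_C|X\cap C|\operatorname{diam}(C)\le(2m+2)\eta=O(\zeta).$$

Call a request a *root* if it lies in $X$ or is $i$-late. For each $C\subseteq Z$, take the minimum spanning tree of $P_i\cap C$ with all its roots contracted to one vertex. Let $E$ be the union of these edge sets. A charged component can be joined to $X\cap C$ at a cost of at most its charge, so $c(E)\le\psi_i$.

Moreover, $E\subseteq B$. Let $u,v\in P_i\cap C$ with $uv\notin B$. All edges on the $u$–$v$ path in $B$ precede $uv$ in Kruskal's order. Either this path stays in $C$, or its initial and final portions inside $C$ both reach roots. In both cases, Kruskal's algorithm rejects $uv$ in the contracted graph.

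An edge of $B$ outside all pieces joins two portals, so it is not in $E$. By Lemma 9(a) and (c), all but $O(\zeta)$ of the length of $E$ therefore lies in regular pieces in $Z$.

Give each such piece $Q$ weight $c(Q)$ and value $c(E\cap Q)\le3/m$. Taking a fraction $s/(2W)$ of every piece has weight at most $s/2$. Hence the greedy fractional knapsack solution, with its one fractional item discarded, has weight at most $s/2$ and value at least $\frac s{2W}c(E)-O(\zeta)$. Select these pieces.

Delete their edges from $E$, and delete their inner vertices. A remaining vertex that is not a root is inner in an unselected piece. Its path in $E$ to the first root stays in that piece, because all portals are roots. So every remaining component contains a root, and only components that meet $X$ can be charged. These charges total $O(\zeta)$, which proves (7).

*Step 4: induction.* Put $\Gamma_i=\kappa(y_i^2-a_Z^2)/h$. We show that $\psi_i'\le F_i-\Gamma_i+O(i\zeta)$.

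By (5), (6) and induction, we may take
$$\psi_i\le F_i-\Gamma_{i-1}+e,\qquad W=h-\Gamma_{i-1}+e,$$
where $e\ge0$ exceeds the previous error by $O(\zeta)$. The budget $s=y_i-y_{i-1}$ satisfies $s\le h\le2W$. If $s=0$, there is nothing more to prove.

Otherwise $y_i\le F_i\le h$. With $z=y_i/h$ we have $\Gamma_{i-1}\le\kappa z^2h$, and so
$$\frac{F_i-\Gamma_{i-1}+e}{W}\ \ge\ \frac{z-\kappa z^2}{1-\kappa z^2}\ \ge\ 4\kappa z .$$
The last inequality holds because, for $\kappa=15/64$,
$$z-\kappa z^2-4\kappa z(1-\kappa z^2)=z\left(\tfrac14-2\kappa z\right)^2 .$$
Thus (7) lowers our bound on $\psi_i$ by at least $2\kappa sz\ge\Gamma_i-\Gamma_{i-1}$, up to $O(\zeta)$. This completes the induction. Since $y_k=b_Z$, the lemma follows. ∎

We now combine the regions and account for travel.

**Lemma 11.** *For any $0\le a\le b\le f$, there are predictions for the $k$ rounds with the following properties.*

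- *(i) The set $U$ pending after round $k$ has $|R_U|\le\sigma+\frac32f-\kappa(b^2-a^2)+O(1/k)$.*
- *(ii) The rounds form a closed walk from $o$ of length at most $\sigma+b-a+O(1/k)$. Rounds that list no piece have length zero.*
- *(iii) If round $i$ lists a piece, the part of this walk after the round's first entry vertex has length at most $1-i/k-(f-b)+O(1/k)$.*

*Proof.* Assume $b>0$, since otherwise empty rounds suffice by Lemma 8. Mark the first $b$ units of fine length along $H$. Let $b_Z$ be the marked length in $Z$, and put $a_Z=(a/b)b_Z$. Select pieces by Lemma 10. By Cauchy–Schwarz,
$$\sum_Z\frac{b_Z^2-a_Z^2}{h(Z)}\ \ge\ \frac{b^2-a^2}{\sum_Zh(Z)} .$$
The errors total $O(2^kk\zeta)=O(1/k)$. Lemma 8 now gives (i).

A region with positive budget in round $i$ meets $S_i$. By Lemma 9(b), each piece selected in that round has a vertex within $\zeta/m$ of a point of $S_i$. Call this point its *anchor*. List the pieces in the order of their anchors on $H$. Set the return flag only in the last round that lists a piece.

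There are at most $km$ anchors over all rounds, and they occur in the order of $H$. Suppose first that each piece is entered at the vertex next to its anchor. By (2), the connecting travel from any anchor onwards is at most the remaining coarse length plus $O(km(\eta+\zeta/m))=O(1/k)$. The same holds from $o$. Pieces have diameter at most $3/m$, so the algorithm's optimal choice of entry vertices adds only $O(1/m)$ per round to these bounds.

The budgets total $b-a$, which proves (ii).

For (iii), let $f_{<i}$ be the fine length in slots before $i$. Round $i$ has positive budget, so the marked length extends beyond these slots. The budgets from round $i$ onwards therefore total at most $b-f_{<i}$. The coarse length after the round's first anchor, plus $f-f_{<i}$, is at most $1-(i-1)/k+\eta$. Adding these two bounds gives (iii). ∎

**Lemma 12.** *Trim is $(\theta+O(1/k))$-consistent.*

*Proof.* We choose predictions phase by phase. It suffices to show that every phase whose set $V$ contains a request leads to a full schedule that ends by time $\theta+O(1/k)$. There are only finitely many checkpoints before that time, so the last of these schedules completes the instance. Note that $t_p<1$ in such a phase.

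*Case 1: $t_p\ge2/5$.* Use only empty rounds. The server is back at $o$ by time $\theta t_p$ and stays there. By Lemma 8, $|R_{U_t}|\le2(1-t_p)\le\theta-1$ for $t\ge1$. So the test succeeds at any checkpoint $t\ge1$ after the return.

If the full schedule starts by time $1+\delta$, it ends by $(1+\delta)\theta$. Otherwise it starts at the first checkpoint after the return, and it ends by
$$(1+\delta)\theta t_p+2(1-t_p)\le(1+\delta)\theta. \tag{8}$$

*Case 2: $t_p<2/5$.* The actual run agrees with the trial run until the test succeeds. We give predictions for which, by time $1+O(1/k)$, the trial run is at $o$ with $|R_U|\le1.292+O(1/k)$. Since $\theta\ge2.292$, the test then succeeds by time $1+O(1/k)$, unless the instance is already complete.

Put $e=1-f-\sigma\ge0$ and $u=\frac32e+\frac12\sigma$. Then $\sigma+\frac32f=\frac32-u$. The server is free at $o$ by time $\frac52t_p<1$. If $u\ge0.208$, empty rounds suffice by Lemma 8.

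Suppose that $u<0.208$, and choose
$$b=f-\tfrac12\sigma\ \ge\ 1-3u,\qquad a=\tfrac32e+\tfrac34\sigma\ \le\ \tfrac32u .$$
Then $a<b$, so Lemma 11 applies. The total saving against $3/2$ is
$$u+\kappa(b^2-a^2)\ \ge\ \frac{15}{64}-\frac{13}{32}u+\frac{405}{256}u^2\ \ge\ \frac{15}{64}-\frac{169}{6480}\ >\ 0.208 .$$

It remains to check that the rounds end in time. Let $\Lambda_i$ be the total length of rounds $i,\dots,k$. Waiting for a checkpoint costs a factor of at most $1+\delta$ per round. Hence round $k$ ends by
$$(1+\delta)^k\max\left\{\tfrac52t_p+\Lambda_1,\ \max_i\left(\tfrac ik+\Lambda_i\right)\right\},$$
and $(1+\delta)^k=1+O(1/k)$.

Let $v$ be the first request on $H$. We have $c(H)-d(o,v)\le1-t_p$, so (3) gives $t_p\le e+\sigma/2+O(\eta)$. By Lemma 11(ii),
$$\tfrac52t_p+\Lambda_1\le\tfrac52\left(e+\tfrac\sigma2\right)+\sigma+b-a+O(1/k)=1+O(1/k).$$

For the other terms, suppose that $\Lambda_i>0$, and let $j\ge i$ be the next round that lists a piece. Its first move has length at most $\sigma/2+O(\eta)$ by (3). Since $f-b=\sigma/2$, Lemma 11(iii) gives $\Lambda_i\le1-j/k+O(1/k)$. So round $k$ ends by time $1+O(1/k)$. ∎

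**Lemma 13.** *Trim is $\left(\frac{1.5\,\theta}{\theta-1}+O(1/k)\right)$-robust.*

*Proof.* Consider a checkpoint $t\ge1$ at which no full schedule is in progress. Whatever the predictions are, the server lies on a segment between two points of the current set $V$. By (3), $\ell_t\le\sigma/2+3\eta$. Together with Lemma 8, this gives
$$\ell_t+|R_{U_t}|\le\tfrac32(\sigma+f)+7\eta\le\tfrac32+7\eta .$$
Let $t^*$ be the first checkpoint that is at least $(\frac32+7\eta)/(\theta-1)\ge1$. From $t^*$ onwards, every test succeeds.

The server therefore finishes by time $\theta t^*$, unless at $t^*$ it is performing a full schedule that started at some time $t_p<1$. In that case, any remaining requests are handled from the first checkpoint after its return. The bound (8) applies, and $\theta\le1.5\,\theta/(\theta-1)$ because $\theta\le2.5$. ∎

Lemmas 12 and 13 give the two ratios in Theorem 4. By Lemma 13, the number of checkpoints before completion is polynomial in the input size, and each takes polynomial time. This proves the theorem. Corollary 5 follows by substitution.

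*Proof of Corollary 6.* The larger of the last arrival time and the minimum spanning tree length of the requests and $o$ is within a factor $3$ of $|\mathrm{OPT}|$. We can therefore guess $T\in[|\mathrm{OPT}|,(1+1/k)|\mathrm{OPT}|]$ among constantly many values. Scale so that $T=1$, and extend the optimal route by waiting at $o$.

Define $P_i$ as the requests that arrive by time $i/k$ and were not cleared in earlier rounds. Lemmas 8–11 hold unchanged with $t_p=0$ and $s_i=i/k$. Apply Lemma 11 with $a=0$ and $b=f$.

By (ii) and (iii), the closed walk can be timed to end at $1+O(1/k)$, while starting at a nonnegative time and entering the pieces of round $i$ after time $i/k$. It is therefore feasible. By (i), the final schedule has length at most
$$1+\tfrac12f-\kappa f^2+O(1/k)\ \le\ \tfrac32-\kappa+O(1/k),$$
because the left side increases with $f\in[0,1]$. The total is $\frac52-\kappa+O(1/k)=\frac{145}{64}+O(1/k)$.

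The algorithm tries all guesses and all $D^k$ prediction sequences. It starts each resulting walk at its earliest feasible time and returns the best. ∎

## 6 Conclusion

Binary predictions can take the polynomial-time OLTSP well below $5/2$ when they select work for the waiting period. Consistency $2.3028+\varepsilon$ is compatible with the worst-case guarantee of SmartStart, up to $\varepsilon$.

Our bounds are not tight. The best few-bit consistency lies between $\rho^*+\frac12$ and $2.292$, and we do not know whether the value $2$ targeted in [12] can be reached. The constants in the prediction size and in the exponent of the running time are very large, so a practical version would need further ideas. The argument also relies on spanning trees, and we have not extended it to the online dial-a-ride problem.
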